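\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\vt}{\vartheta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Exact Simulation of Bayesian Survival Trials with\\ Categorical Covariates in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The frequentist operating characteristics of a Bayesian trial are usually estimated by simulating it many times. A generalized posterior, such as the one built from Cox's partial likelihood, typically has no low-dimensional sufficient statistic, so each repetition generates and analyzes every patient. Existing shortcuts for such posteriors rely on large-sample approximations. We show that the decisions of a trial of size $n$ can be drawn from their exact finite-sample distribution in expected time polynomial in $\log n$. The result holds in real arithmetic, for fixed numbers of analyses and posterior draws. It assumes a bounded outcome, categorical covariates, a compact parameter space, and piecewise analytic losses and data distributions that meet two non-degeneracy conditions. It allows misspecified losses, temporary censoring under a fixed enrollment rate, Monte Carlo predictive probabilities with parametric imputation, and response-adaptive randomization driven by posterior draws. Our algorithm refines a histogram of the outcomes until each decision is clear. It then removes the remaining chance of error with an audit that is almost never run.
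\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian trials are commonly designed to meet frequentist requirements on power and the type I error rate \citep{berry}. Under this hybrid approach, each candidate design is simulated thousands of times. A repetition generates a full set of patients, computes a posterior distribution at every analysis, and records a few decisions. When stopping rules involve predictive probabilities, it also generates and analyzes hundreds of imputed continuations of the trial.

Generalized posteriors replace the log-likelihood with a loss function \citep{bissiri,miller}. They let investigators analyze a trial without a complete model for the data. For time-to-event outcomes, the partial likelihood \citep{cox} avoids a model for the baseline hazard. This robustness has a computational price. Conjugate structure can be exploited to speed up simulation (see e.g., \citet{he}), but the partial likelihood depends on the order of all observed times.

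Recent work lowers this price by approximation. \citet{hs} interpolated the logits of posterior probabilities between two simulated sample sizes, and \citet{gentile} simulated normal approximations to posteriors in place of data. \citet{hm} carried the interpolation method over to generalized posteriors and censored outcomes. Their theory describes a large-sample proxy and does not bound the error for the actual trial. It excludes response-adaptive randomization. It also excludes misspecified losses under temporary censoring, for which they observed an error of almost $0.06$ in power. Moreover, the two remaining simulations still generate every patient.

In this work, we prove that for a broad class of these trials one need neither approximate nor, except rarely, generate the patients. Our algorithm returns the decisions of the trial with \emph{exactly} their finite-sample distribution. Its expected running time is $M^2(\log n)^{O(1)}$, where $n$ is the order of the sample size and $M$ is the number of posterior draws per analysis. Ordinary simulation with predictive probabilities takes time of order $Mn$ or more. We require a bounded outcome, categorical covariates, and the smoothness and non-degeneracy conditions of Section \ref{sec:cond}. These conditions admit the partial likelihood, misspecification together with temporary censoring, and allocation probabilities computed from posterior draws. The result concerns computational complexity, and we do not claim a saving at the sample sizes of present trials.

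Several of our tools have a long history. \citet{dev88} generated sums of independent variables in constant expected time, and \citet{dev86} describes rejection samplers that evaluate a density only as accurately as needed. Generating an empirical distribution by repeated binomial splitting underlies the construction of \citet{kmt} and the local access to huge random objects in \citet{ggn}. \citet{beskos} and \citet{blanchet} simulated continuous paths to a guaranteed tolerance. The latter authors used a change of measure to decide whether a rare deviation occurs, as in \citet{ensor}. \citet{gobel} made approximate samplers exact through an expensive but rare correction. To our knowledge, exact simulation in polylogarithmic time was not previously available for the partial likelihood posterior, even with a single analysis. We obtain it from three results: a martingale approximation to losses that depend on risk sets, an anti-concentration bound for posterior probabilities down to the scale $1/n$, and a sampler for the exceptional event in a martingale inequality.

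The article proceeds as follows. Section \ref{sec:gp} introduces the generalized posteriors, and Section \ref{sec:design} describes the designs, conditions and model of computation. In Section \ref{sec:proxy}, we construct a binned proxy for the data and state four lemmas. Section \ref{sec:alg} presents the algorithm and the main theorem. We verify the conditions for two-arm survival trials in Section \ref{sec:ex} and discuss limitations in Section \ref{sec:disc}. Proofs are given in the appendices.

\section{Generalized Posteriors}\label{sec:gp}

A \emph{record} is a pair $x=(a,y)\in\mathcal{A}\times[0,1)$. The \emph{type} $a$ belongs to a finite set and encodes the treatment, categorical covariates and censoring status. The outcome $y$ is a time, transformed increasingly to the unit interval. For a signed measure $\nu$ on records, let $R_\nu(y)\in\mathbb{R}^{\mathcal{A}}$ have components $\nu(\{a\}\times[y,1))$, and let
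\[
\|\nu\|_*=\sup_{y}\max_a|R_\nu(y)_a|.
\]
If $\mu$ is the counting measure of records $x_1,\dots,x_N$, then $R_\mu(y)$ lists the numbers of each type at risk at time $y$.

The parameter $\vt$ lies in a compact box $\Theta\subset\mathbb{R}^p$ and has prior density $\pi$. We consider generalized posteriors with density proportional to $e^{-\ell(\vt)}\pi(\vt)$, where
\begin{equation}\label{eq:loss}
\ell(\vt)=\sum_{i=1}^N\phi\big(x_i,\,R_\mu(y_i)/N,\,\vt\big).
\end{equation}
A fixed learning rate is absorbed into $\phi$, and we assume the posterior is defined for every data set. Additive losses from M-estimation arise when $\phi(x,r,\vt)$ does not depend on $r$. If type $a$ has covariate vector $z_a$ and event indicator $\Delta_a$, the negative log-partial likelihood is obtained, up to a constant, from
\begin{equation}\label{eq:cox}
\phi(x,r,\vt)=\Delta_a\Big\{\log\sum_{b\in\mathcal{A}}r_be^{\vt^\top z_b}-\vt^\top z_a\Big\}.
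\end{equation}

The target of inference $\theta$ is the first coordinate of $\vt$. The trial seeks to support $H_1:\theta\in(\delta_L,\delta_U)$, where the endpoints are fixed and at least one is finite. We write $\tau(D)$ for the posterior probability of $H_1$ given a data set $D$. We do not assume that the loss comes from a correctly specified model.

\section{Posterior Summaries in Adaptive Designs}\label{sec:design}

\subsection{A Class of Designs}\label{sec:class}

A \emph{block} is a set of i.i.d.\ records. A design chooses the size and distribution of each block but does not see its contents. It may also generate a short list of \emph{explicit} records itself. There are at most $T$ analyses, and analysis $t$ has the following steps.

\begin{enumerate}[label=(D\arabic*)]
\item Using earlier answers and its own random numbers, the design specifies a new block, a list of explicit records, and the thresholds for this analysis. The data set $D_t$ consists of the first $t$ blocks and this list.
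\item For up to $M$ thresholds $\gamma$, the design learns whether $\tau(D_t)\ge\gamma$.
\item The design receives $M$ independent draws $\vt_1,\dots,\vt_M$ from the posterior given $D_t$.
\item For each $m\le M$, the design forms a new list of explicit records and specifies an imputed block. It uses only $\vt_m$, what it knew in (D1), and fresh random numbers. It learns whether $\tau$ reaches a threshold for the first $t$ blocks with the new list. It then learns whether $\tau$ reaches a threshold when the imputed block is added.
\end{enumerate}
Parts of (D2)--(D4) may be omitted. The design then stops or continues by any rule. Our task is to draw the entire sequence of answers, including the posterior draws.

This class contains the interim and final predictive probabilities used by \citet{hm}, when they are estimated from $M$ parametric imputations. Those estimates are the proportions of positive answers to the two questions in (D4). Patients who enrolled within one follow-up period of an analysis are treated as explicit records from then on, so their outcomes can be temporarily censored or imputed. The remaining patients in a stage form its block. The class also allows response-adaptive randomization. For example, the next allocation probability could be the proportion of draws in (D3) that favour treatment, truncated away from 0 and 1.

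\subsection{Regularity Conditions}\label{sec:cond}

We index designs by $n\ge3$ and write $L=\log n$. A \emph{bin} of level $j$ is an interval $[i2^{-j},(i+1)2^{-j})$, and a \emph{cell} is the product of a type and a bin. The \emph{pooled distribution} $P$ of a data set is the mixture of the distributions of its blocks, weighted by their sizes. Define
\begin{align*}
\lambda_P(\vt)&=\int\phi(x,R_P(y),\vt)\,P(dx),\\
\kappa_P(x,\vt)&=\phi(x,R_P(y),\vt)+\int_{y'\le y}\frac{\partial\phi}{\partial r_a}(x',R_P(y'),\vt)\,P(dx').
\end{align*}
Thus $\lambda_P$ is the population loss, and $\kappa_P$ gives the first-order effect of a record $x=(a,y)$ on the loss. We assume there are constants $c,K>0$ and $j_0$, independent of $n$ and $M$, for which the following conditions hold. Conditions (C2)--(C4) apply to every data set that the design could request within the size limits of (C5).

\begin{enumerate}[label=(C\arabic*)]
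\item The distribution $F$ of each block has a density. On each cell $Q$ of level $j\ge j_0$, this density extends holomorphically to complex $y$ within $2^{-j}$ of the bin, where its modulus is at most $K2^jF(Q)$.
\item On each cell of level $j_0$, $\phi$ extends to a holomorphic function of $(y,r,\vt)$, bounded by $K$, on the complex $c$-neighbourhood of the points $(y,R_P(y),\vt)$ with $y$ in the bin and $\vt\in\Theta$. The prior density is positive and analytic on $\Theta$.
\item The function $\lambda_P$ has a minimizer $\vt_P$ at distance at least $c$ from the boundary of $\Theta$, and $\lambda_P(\vt)-\lambda_P(\vt_P)\ge c|\vt-\vt_P|^2$ on $\Theta$.
\item Let $G_P=\nabla^2\lambda_P(\vt_P)$, and let $\psi_P(x)$ be the first coordinate of $G_P^{-1}\nabla_\vt\kappa_P(x,\vt_P)$. There are a type $a$ and an interval $I$ such that $|\psi_P(a,y)-\psi_P(a,y')|\ge c|y-y'|$ on $I$. The distribution of the newest block in the data set gives $\{a\}\times I$ probability at least $c$.
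\item Thresholds lie in $[c,1-c]$, and each data set has at most $Kn$ records. Except with probability at most $K/n$, every block has at least $cn$ records and every explicit list has at most $L^2$.
\end{enumerate}

Condition (C1) holds for positive piecewise analytic densities once their breakpoints are mapped to dyadic points. Up to sign and an additive constant, $\psi_P$ is the influence function for $\theta$. Condition (C4) therefore says that the estimate responds to the outcome times.

Below, $C$ is a constant that may change from line to line and does not depend on $n$, $M$ or $j$. We write $\tO(b)$ for a quantity bounded in modulus by $CL^kb$, where $k$ depends only on $p$. An event holds \emph{with high probability} if its complement has probability $O(n^{-k})$ for every $k$. The lemmas are stated under (C1)--(C5), for sufficiently large $n$ and for data sets within the size limits.

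\subsection{A Computational Bottleneck}\label{sec:cost}

We use the real-arithmetic model customary in random variate generation \citep{dev86}. An \emph{elementary operation} is an arithmetic step, a uniform draw, or an evaluation of an elementary function, of $\phi$ (at real or complex arguments), of $\pi$, or of the density or distribution function of a block. Binomial variables can be drawn in bounded expected time \citep[Chapter X]{dev86}. By (C1) and rejection sampling, so can a record conditioned on its cell. We do not count the design's own computations, which any simulator must perform.

A \emph{full-data operation} takes a completely generated data set and returns an exact posterior probability, posterior density value or posterior draw. Ordinary simulation is built from these operations, and we charge $\tO(n)$ for each. We also report their number separately. All numerical integration outside these operations is counted in elementary operations.

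The bottleneck cannot be removed by a method that learns about the data distribution only by drawing patients from it. Suppose such a method reports success with probability $\alpha$ under $F_0$ and $1-\beta>\alpha$ under $F_1$. It is then a sequential test. By the lower bound of \citet{wald}, its expected number of draws under $F_0$ is at least
\[
\Big\{\alpha\log\frac{\alpha}{1-\beta}+(1-\alpha)\log\frac{1-\alpha}{\beta}\Big\}\Big/\mathrm{KL}(F_0,F_1).
\]
In regular models, a trial of size $n$ is powered for alternatives whose Kullback--Leibler divergence from the null is of order $1/n$. The bound is then of order $n$. Our method avoids it by using the distribution function, which is known at the design stage.

\section{A Binned Proxy for the Data}\label{sec:proxy}

\subsection{Proxies to Posterior Probabilities and Posterior Draws}\label{sec:proxy1}

The cell counts of a block at level $j$ can be generated with $O(2^j)$ binomial draws. One more binomial draw per cell refines them to level $j+1$. Given the counts, the records are independent, and each follows the distribution of its block conditioned on its cell. We use levels $j_1\le j\le J=\lceil\log_2n\rceil$, where $j_1\ge j_0$ is a large constant, and we set
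\[
w_j=2^{-j}+L^2/n.
\]

A \emph{configuration} $\eta=(\eta_1,\dots,\eta_N)$ for a data set assigns to record $i$ a probability distribution $\eta_i$ on $\{a_i\}\times[0,1)$. With $e_a$ denoting a coordinate vector in $\mathbb{R}^{\mathcal{A}}$, its loss is
\begin{equation}\label{eq:proxy}
\ell_\eta(\vt)=\sum_{i=1}^N\int\phi\big(x,r_i(y),\vt\big)\,\eta_i(dx),
\qquad r_i(y)=\frac1N\Big\{e_{a_i}+\sum_{k\ne i}R_{\eta_k}(y)\Big\}.
\end{equation}
We write $\pi_\eta$ for the resulting posterior density. The \emph{complete} configuration $\eta^\infty$ consists of point masses at the actual records, and its loss is (\ref{eq:loss}). The \emph{proxy} $\eta^j$ keeps point masses for explicit records and gives every other record its conditional distribution given its level-$j$ cell. Records from the same block and cell contribute equal terms to the proxy loss.

A configuration is \emph{regular} if $\|\sum_i\eta_i-NP\|_*\le\sqrt nL^2$. The level-$j$ counts are \emph{typical} if every block passes two checks. First, the number of each type at risk at each bin endpoint is within $\sqrt nL$ of its expectation. Second, no cell holds more than twice its expected count plus $L^2$. Within a cell, the difference between the proxy and expected numbers at risk in a block is a convex combination of its values at the endpoints. Typical counts therefore imply that
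\begin{equation}\label{eq:typ}
\Big\|\sum_i\eta^j_i-NP\Big\|_*\le C\sqrt nL,\qquad\text{and each bin holds at most $Cnw_j$ records.}
\end{equation}

To produce posterior draws, we compute from $P$ a point $\vt^\circ$ within $n^{-1/2}$ of $\vt_P$. Let $W$ be the cube centred at $\vt^\circ$ with half-width $L^3/\sqrt n$. Let $q$ be the equal mixture of the uniform densities on $W$ and $\Theta$, and let $\Gamma=L^{3p+1}$. Our \emph{rejection sampler} proposes $\vt\sim q$, draws a uniform variable $v$, and accepts if $\pi_{\eta^\infty}(\vt)/\{\Gamma q(\vt)\}\ge v$.

Every request from the design now reduces to \emph{comparisons}, which ask whether $f(\eta^\infty)\ge v$. Either $f(\eta)$ is the posterior probability of $H_1$ and $v$ is a threshold, or $f(\eta)=\pi_\eta(\vt)/\{\Gamma q(\vt)\}$ and $v$ is uniform. Let $\|\cdot\|$ be the supremum norm on the complex $c/4$-neighbourhood $\Theta^+$ of $\Theta$.

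\begin{lemma}\label{lem1}
Let $\eta$ and $\eta'$ be regular configurations for one data set, and let $f$ be of either kind.
\begin{enumerate}[label=(\alph*)]
\item We have $\pi_\eta\le\Gamma q$ on $\Theta$.
\item We have $|f(\eta)-f(\eta')|\le Cn^{-1/2}\|\ell_\eta-\ell_{\eta'}\|$.
\item The point $\vt^\circ$ can be found in $\tO(1)$ elementary operations. If the level-$j$ counts are typical, a number $\hat f_j$ within $n^{-2}$ of $f(\eta^j)$ can be found in $\tO(2^j)$ elementary operations.
\end{enumerate}
\end{lemma}

We prove Lemma \ref{lem1} in Appendix \ref{app:1}. By part (a), the rejection sampler is exact when the complete data are regular. Each proposal is then accepted with probability $1/\Gamma$. The next lemma describes how the proxy loss turns into the true loss.

\begin{lemma}\label{lem2}
Condition on typical level-$j$ counts. Let $\eta^{(i)}$ be the configuration obtained from $\eta^j$ by replacing its first $i$ components with point masses at the actual records. For $\vt\in\Theta^+$, the increments $d_i=\ell_{\eta^{(i)}}(\vt)-\ell_{\eta^{(i-1)}}(\vt)$ satisfy
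\[
|d_i|\le Cw_j,\qquad|\E(d_i\mid x_1,\dots,x_{i-1})|\le Cw_j/n.
\]
Each $\ell_{\eta^{(i)}}(\vt)$ can be computed deterministically to within $n^{-3}$ in time polynomial in $n$.
\end{lemma}

Lemma \ref{lem2} is proven in Appendix \ref{app:2}. Since the increments nearly form a martingale, their sum is of order $\sqrt nw_j$. By Lemma \ref{lem1}(b), a proxy with $2^j$ bins thus gives the posterior probability to an accuracy of about $2^{-j}$, however large $n$ is.

\subsection{The Frequency of Close Decisions}

A fine histogram is needed only when the posterior probability is close to its threshold. Lemma \ref{lem3} bounds the chance of this event.

\begin{lemma}\label{lem3}
Fix the explicit records and all but the newest block of a data set $D$. Suppose the counting measure of each fixed block is within $\sqrt nL$ of its expectation in $\|\cdot\|_*$. For $\gamma\in[c,1-c]$ and $\epsilon>0$,
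\[
\Pr\{|\tau(D)-\gamma|\le\epsilon\}\le\min\big\{C\epsilon+\tO(n^{-1/2}),\ \tO(\epsilon+n^{-1})\big\}.
\]
\end{lemma}

We prove this lemma in Appendix \ref{app:3}. The first bound comes from a normal approximation. On its own, it would let us generate all records with probability about $n^{-1/2}$, at an expected cost of about $\sqrt n$. The second bound reduces this cost to $\tO(1)$. It holds even for the partial likelihood, under which $\tau(D)$ has a discrete distribution.

\subsection{Sampling the Exceptional Event}

The proxy can be inaccurate, although this is very unlikely. An exact simulator must reproduce such events with their correct probabilities. The following lemma, proven in Appendix \ref{app:4}, magnifies those probabilities by a known factor.

\begin{lemma}\label{lem4}
Let $X=(X_1,\dots,X_N)$ have independent components. Let $S_0=0$, and let $S_i$ be a real function of $X_1,\dots,X_i$ such that
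\[
|S_i-S_{i-1}|\le b,\qquad\E(S_i-S_{i-1}\mid X_1,\dots,X_{i-1})\le b/\sqrt N.
\]
Let $1\le s\le\sqrt N$, $\mathcal{E}=\{S_N\ge4sb\sqrt N\}$ and $0<\Xi\le e^{s^2}$. There is a procedure that returns either nothing or a value of $X$, and that returns a value in a set $A$ with probability $\Xi\Pr(X\in A\cap\mathcal{E})$. On average, it uses $O(N^2)$ draws of components and evaluations of the $S_i$. In particular, $\Pr(\mathcal{E})\le e^{-s^2}$.
\end{lemma}

If we run this procedure with probability $1/\Xi$, it produces the event $\mathcal{E}$ with exactly the right probability. On all other occasions, we may declare that $\mathcal{E}$ did not occur without generating $X$.

\section{An Exact Simulation Procedure}\label{sec:alg}

\subsection{The Algorithm and Its Running Time}

Algorithm \ref{alg1} keeps all blocks at a common level $j$. It uses the tolerance $\epsilon_j=C_1\sqrt L\,w_j$ and the audit probability $n^{-k_1}$. The constants $C_1$ and $k_1$ are chosen in Appendix \ref{app:5}. Like $j_1$, they are determined by the model and the constants in the conditions. If $n$ is below a fixed $n_0$, or if $M>n$, we use ordinary simulation instead.

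\begin{algorithm}
\caption{Exact Simulation of One Trial}\label{alg1}
\begin{algorithmic}[1]
\State Set $j=j_1$, create an empty list of comparisons, and start the design.
\State When the design specifies a block, draw only its level-$j$ counts.
\State When it requests a posterior draw, run the rejection sampler.
\For{each comparison $(f,v)$ that arises}
\State Add it to the list.
\While{some listed comparison has $|\hat f_j-v|\le\epsilon_j$}
\State Increase $j$ by one, refine all blocks, and recompute $\hat f_j$ for the whole list.
\EndWhile
\State If an earlier answer disagrees with its current value of $\I\{\hat f_j\ge v\}$, \textbf{fall back}.
\State Answer the new comparison with $\I\{\hat f_j\ge v\}$.
\EndFor
\State With probability $n^{-k_1}$, run the audit. If it returns records, \textbf{fall back} using those records.
\State \Return the answers given to the design.
\end{algorithmic}
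\end{algorithm}

We also fall back in four other cases: a size limit in (C5) is violated, the counts are not typical, $j$ would exceed $J$, or one posterior draw takes more than $L^2\Gamma$ proposals.

To fall back, we complete all blocks from their conditional distribution given the counts, unless the audit has supplied the records. We then replay the run with full-data operations. The replay stops at the first comparison that was answered wrongly, at the first request for a draw from an irregular data set, or at the point where the run was interrupted. We give the correct answer to any comparison at that point and discard everything generated later. The trial is finished by ordinary simulation with fresh random numbers.

The audit in Line 10 applies Lemma \ref{lem4} to the event that the proxy for some data set is inaccurate. It is specified in Appendix \ref{app:5}. Its running time is polynomial in $n$, but it is run so rarely that its expected cost is at most one operation.

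\begin{theorem}\label{thm1}
Consider a design from Section \ref{sec:class} with $T$ fixed, and suppose (C1)--(C5) hold. There are constants $C$ and $k$, with $k$ depending only on $p$, such that the following statements hold for all $n\ge3$ and $M\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The answers returned by Algorithm \ref{alg1} have exactly the same joint distribution as those in the actual trial.
\item On average, the algorithm uses at most $CM^2(\log n)^k$ elementary operations and at most $CM^2(\log n)^k/n$ full-data operations.
\item Suppose the design omits (D3) and (D4). For each $b\ge1$, the probability that the algorithm uses more than $b$ bins or resorts to ordinary simulation is at most
\[
CM\Big\{\frac{\sqrt{\log n}}{b}+\frac{(\log n)^k}{\sqrt n}\Big\}.
\]
\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm1} in Appendix \ref{app:5}. Part (b) reflects a balance between cost and accuracy. For fixed $M$ and up to logarithmic factors, level $j$ costs $2^j$ and is reached with probability $2^{-j}$. There are only about $\log_2n$ levels. Part (c) shows that a typical run of a design based on posterior probabilities needs $O(\sqrt{\log n})$ bins.

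\subsection{Implications for Design Under the Hybrid Approach}

The number of successes in independent runs of Algorithm \ref{alg1} is binomial with the true success probability. Exact binomial confidence limits therefore apply to power and the type I error rate. The sample size can also be searched without a model for the power curve.

\begin{corollary}\label{cor1}
Let $\mathrm{Pow}(n)$ be the success probability in a family of designs that satisfies the conditions of Theorem \ref{thm1}. Suppose $\mathrm{Pow}(n_-)<1-\beta\le\mathrm{Pow}(n_+)$ with $3\le n_-<n_+$, and let $\epsilon,\xi\in(0,1)$. One can find $\hat n$ such that, with probability at least $1-\xi$,
\[
\mathrm{Pow}(\hat n)\ge1-\beta-\epsilon\qquad\text{and}\qquad\mathrm{Pow}(\hat n-1)<1-\beta+\epsilon,
\]
in expected time at most $CM^2\epsilon^{-2}\log(2/\xi)(\log n_+)^{k'}$, where $k'$ depends only on $p$.
\end{corollary}

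To see this, bisect the interval $[n_-,n_+]$ in at most $B=\lceil\log_2n_+\rceil$ steps. Estimate each power from $\lceil\log(2B/\xi)/(2\epsilon^2)\rceil$ runs. By Hoeffding's inequality, all estimates are within $\epsilon$ of the truth with probability at least $1-\xi$. The final pair of adjacent sample sizes then satisfies both inequalities, whether or not power is monotone in $n$.

\section{Two-Arm Trials with Time-to-Event Outcomes}\label{sec:ex}

We now consider survival trials of the kind studied by \citet{hm}. Patients enroll according to a Poisson process with a fixed rate, independently of their outcomes. Each is followed until an event or a maximum time $t_{\max}$. Analysis $t$ takes place at enrollment number $\lceil c_tn\rceil$, for fixed constants $0<c_1<\dots<c_T$. Within a stage, patients are independently assigned to arm $z\in\{0,1\}$. Allocation probabilities for real and imputed patients stay in a fixed compact subset of $(0,1)$, and thresholds are fixed in $(0,1)$.

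\begin{proposition}\label{prop1}
Suppose $[0,t_{\max}]$ can be divided into finitely many closed intervals on which the true hazards and the imputation hazards are positive and analytic, the latter jointly in time and $\vt\in\Theta$. Weibull hazards with fixed rational shapes are also allowed. Let the loss be the negative log-partial likelihood or the negative log-likelihood of the exponential proportional hazards model. If $\Theta$ contains a sufficiently large ball about the origin and the prior is positive and analytic on $\Theta$, then (C1)--(C5) hold.
\end{proposition}

Proposition \ref{prop1} is proven in Appendix \ref{app:6}. The true hazards need not be proportional. With priors truncated to $\Theta$, the proposition covers designs 1 to 5 of \citet{hm}. Their design 4, in which Weibull data receive an exponential analysis under temporary censoring, is the one for which interpolation failed.

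An imputation model may need a baseline hazard drawn from a second posterior. We can add the second loss to $\phi$, with its own coordinates of $\vt$ and an independent prior. The joint posterior then factorizes, and $\psi_P$ is unchanged. The conditions continue to hold whenever the added loss satisfies (C2) and (C3). A piecewise exponential likelihood with a separate rate for each arm and interval does so, by the calculation for the exponential loss in Appendix \ref{app:6}.

\section{Discussion}\label{sec:disc}

We have shown that the decisions of a large Bayesian trial can be much cheaper to simulate than its data. Under (C1)--(C5), with fixed numbers of analyses and posterior draws, the expected cost is polylogarithmic in the sample size. Large-sample theory enters only through bounds that guide the computation, so the output contains no approximation error. This is why misspecification, temporary censoring and adaptive allocation can be handled together.

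The result has limits. We have not implemented the algorithm. The exponent $k$ produced by our proof is large, and practical use would require explicit constants. The quadratic dependence on $M$ arises because all comparisons share one level, and it could perhaps be reduced. Predictive probabilities are simulated as the Monte Carlo estimates used in a trial, and we do not treat their limits as $M\to\infty$. Likewise, allocation may depend on posterior draws and threshold crossings, but not on the exact value of a posterior probability.

Our conditions also exclude losses with kinks, imputation from Breslow's estimator, enrollment rates proportional to $n$, and continuous covariates. The last case appears to need a different proxy. With $d$ continuous coordinates, a histogram with accuracy $2^{-j}$ has $2^{jd}$ cells, and the balance behind Theorem \ref{thm1} is lost. Whether exact simulation in polylogarithmic time remains possible there is an open question.

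\appendix

\section{Proof of Lemma \ref{lem1}}\label{app:1}

We use three standard facts in the appendices. First, Cauchy's estimates and (C2) bound the derivatives of $\phi$ of any fixed order on the $3c/4$-neighbourhood of the points in (C2). They also bound the derivatives near $\Theta$ of a holomorphic function $E$ by $C\|E\|$. Second, integration by parts gives
\begin{equation}\label{eq:bv}
\Big|\int g\,d\nu\Big|\le C\|\nu\|_*
\end{equation}
if $g$ is bounded and has bounded variation in $y$ for each type. This applies to $\phi$ and its derivatives evaluated at $(x,R_P(y),\vt)$. These functions are piecewise Lipschitz because (C1) bounds all densities by $K2^{j_0}$. Third, suppose $g$ is holomorphic and bounded by $B$ within distance $|I|$ of an interval $I$. Clenshaw--Curtis quadrature with $m$ nodes has positive weights and integrates $g$ over $I$ with error at most $CB|I|e^{-m/C}$ \citep[Chapter 19]{tref}. Applying this to one coordinate at a time gives the same bound for boxes.

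\paragraph{Part (a).} In (\ref{eq:proxy}), each component of $r_i(y)$ is within $(\|\sum_k\eta_k-NP\|_*+1)/N$ of that of $R_P(y)$. Replace $r_i(y)$ by $R_P(y)$ and apply (\ref{eq:bv}). For regular $\eta$, this shows that $\ell=\ell_\eta$ satisfies
\begin{equation}\label{eq:close}
\|\ell-N\lambda_P\|\le C\sqrt nL^2.
\end{equation}
Let $\ell$ be any holomorphic function that is real on $\Theta$ and satisfies (\ref{eq:close}), and let $\pi_\ell$ be its posterior density. By (C3), for $\vt\in\Theta$,
\[
\ell(\vt)-\ell(\vt_P)\ge cN|\vt-\vt_P|^2-C\sqrt nL^2|\vt-\vt_P|.
\]
A minimizer $\hat\vt$ of $\ell$ therefore lies within $CL^2/\sqrt n$ of $\vt_P$. The Hessian of $\ell$ is $O(n)$ on $\Theta$ and equals $N\{G_P+o(1)\}$ on $W$, where the eigenvalues of $G_P$ are at least $2c$. Using the Hessian inside $W$ and the last display outside $W$, we obtain
\[
C^{-1}n|\vt-\hat\vt|^2\le\ell(\vt)-\ell(\hat\vt)\le Cn|\vt-\hat\vt|^2\qquad(\vt\in\Theta).
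\]
It follows that, for a constant $c'>0$,
\begin{equation}\label{eq:gauss}
\pi_\ell(\vt)\le Cn^{p/2}e^{-2c'n|\vt-\hat\vt|^2}
\qquad\text{and}\qquad
\frac{\pi_\ell(\vt)}{\Gamma q(\vt)}\le e^{-c'n|\vt-\hat\vt|^2}.
\end{equation}
The second bound holds on $W$ because $\Gamma q\ge2^{-p-1}Ln^{p/2}$ there. It holds outside $W$ because $q$ is bounded below and $n|\vt-\hat\vt|^2\ge L^6/4$. This proves (a).

\paragraph{Part (b).} Let $E=\ell_{\eta'}-\ell_\eta$. For $t\in[0,1]$, the loss $\ell_\eta+tE$ satisfies (\ref{eq:close}). Write $\pi_t$ for its posterior density and $\hat\vt_t$ for its minimizer. By (\ref{eq:gauss}),
\[
\Big|\frac{\partial}{\partial t}\pi_t(\vt)\Big|
=\pi_t(\vt)\Big|\int\{E(\vt')-E(\vt)\}\pi_t(\vt')\,d\vt'\Big|
\le C\|E\|\,\pi_t(\vt)\big(|\vt-\hat\vt_t|+n^{-1/2}\big).
\]
Integrate over $\vt$ for a posterior probability, or divide by $\Gamma q(\vt)$ for an acceptance probability. In both cases, (\ref{eq:gauss}) bounds the result by $C\|E\|n^{-1/2}$. Integration over $t$ proves (b).

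\paragraph{Part (c).} We first evaluate $\ell_{\eta^j}$ at one point. A data set has at most $T+1$ blocks, so (\ref{eq:proxy}) contains $O(2^j)$ distinct integrals and at most $L^2$ explicit terms. Split the bins at the explicit times. On each piece, $r_i(y)$ is a constant plus $N^{-1}$ times a sum of at most $Cnw_j$ conditional survival functions. By (C1), each of these is holomorphic and bounded within $2^{-j}$ of the bin. By (\ref{eq:typ}), the continued arguments of $\phi$ stay in the neighbourhood in (C2), provided $j_1$ and $n$ are large. The integrand, including the conditional density, is thus holomorphic and $O(2^j)$ within $2^{-j}$ of the piece.

Quadrature with $\lceil L^2\rceil$ nodes per piece now has total error at most $n^{-3}$. Cumulative counts let us evaluate $r_i(y)$ in $\tO(1)$ operations, so the total cost is $\tO(2^j)$. The same argument at level $j_1$ evaluates $\lambda_P$ to within $n^{-3}$ in $\tO(1)$ operations.

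To find $\vt^\circ$, suppose $\vt_P$ is known to lie in a ball of radius $\varrho\ge n^{-1/2}$. Evaluate $\lambda_P$ on a grid of mesh $c''\varrho$ over the part of $\Theta$ near this ball. Some grid point has excess loss at most $C(c''\varrho)^2$. By (C3), the point with the smallest computed value lies within $\varrho/2$ of $\vt_P$ if the constant $c''$ is small. Each grid has $O(1)$ points, and $O(L)$ rounds suffice.

Finally, (\ref{eq:gauss}) shows that the posterior mass outside $W$ is at most $e^{-L^5}$. Within complex distance $2L^3/\sqrt n$ of $W$ in each coordinate, (\ref{eq:close}) and $\nabla\lambda_P(\vt_P)=0$ give $|\ell_{\eta^j}(\vt)-\ell_{\eta^j}(\vt^\circ)|\le CL^6$. Apply quadrature with $\lceil L^7\rceil$ nodes per coordinate to $e^{-\ell_{\eta^j}}\pi$ over $W$ and over the part of $W$ where $H_1$ holds. Each error is at most $\exp(CL^6-L^7/C)$ times the integral over $W$. The weights are positive, so errors in the loss add a relative error of $O(n^{-3})$. These integrals and at most one further value of the loss give $f(\eta^j)$ to within $n^{-2}$. \qed

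\section{Proof of Lemma \ref{lem2}}\label{app:2}

Revealing a record keeps its mass in its own cell. By (\ref{eq:typ}), every $r_k(y)$ in every $\eta^{(i)}$ is therefore within $C(w_j+L/\sqrt n)$ of $R_P(y)$. For large $j_1$ and $n$, the bounds on the derivatives of $\phi$ apply to all these arguments.

Suppose record $i$ lies in the bin $I$, and condition on the earlier records. The increment is zero if record $i$ is explicit. Otherwise, $\eta_i$ is replaced by a point mass at $x_i\sim\eta_i$.

Consider term $i$ of (\ref{eq:proxy}). The function $r_i$ does not involve $\eta_i$, so the change in this term has mean zero. Over $I$, the time varies by $2^{-j}$ and $r_i$ varies by at most $Cw_j$. The change is thus at most $Cw_j$ in modulus.

Now consider a term $k\ne i$. Its argument $r_k(y)$ changes by
\[
N^{-1}\big\{e_{a_i}\I(y_i\ge y)-R_{\eta_i}(y)\big\}.
\]
This vector has mean zero and norm at most $1/N$, and it vanishes for $y\notin I$. Only the terms for the at most $Cnw_j$ records in $I$ can change. Each changes by $O(1/N)$. By Taylor's theorem, each change has mean $O(1/N^2)$. Summing over the terms proves both bounds.

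For the computation, use the quadrature from Appendix \ref{app:1}, splitting the bins at all revealed times as well. There are polynomially many terms and pieces. \qed

\section{Proof of Lemma \ref{lem3}}\label{app:3}

Let the newest block consist of $x_1,\dots,x_m$, drawn from $F$, where $m\ge cn$. Write
\[
\mu-NP=\nu_m,\qquad\nu_i=\nu_0+\sum_{k\le i}(\delta_{x_k}-F).
\]
The measure $\nu_0$ is fixed, and $\|\nu_0\|_*\le C\sqrt nL$. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, $\max_i\|\nu_i\|_*\le C\sqrt nL$ with high probability. The complete data are then regular. In this proof, ``const'' denotes a quantity that does not depend on the newest block.

\paragraph{Step 1: a normal approximation.} Put $u=\sqrt N(\vt-\vt_P)$ and $g=N^{-1/2}\nabla\ell(\vt_P)$. By (\ref{eq:close}), $|g|\le CL^2$, and uniformly on $W$,
\[
\ell(\vt)-\ell(\vt_P)=g^\top u+\tfrac12u^\top G_Pu+\tO(n^{-1/2}).
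\]
The log-prior varies by $\tO(n^{-1/2})$ on $W$. Both the posterior of $u$ and $\mathcal{N}(-G_P^{-1}g,G_P^{-1})$ put mass at most $e^{-L^5}$ outside the image of $W$. Their total variation distance is therefore $\tO(n^{-1/2})$.

Let $\theta_P$ be the first coordinate of $\vt_P$, and let $\delta$ be the endpoint of $H_1$ nearest to it. For large $n$, the other endpoint does not cut $W$. With $\sigma^2=(G_P^{-1})_{11}$ and $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:zeta}
\tau(D)=\Phi(\zeta)+\tO(n^{-1/2}),\qquad
\zeta=\pm\frac{\sqrt N(\delta-\theta_P)+(G_P^{-1}g)_1}{\sigma}.
\end{equation}
The sign is positive when $\delta=\delta_U$.

\paragraph{Step 2: the first bound.} Define
\[
h(x,x')=\partial_r\nabla_\vt\phi(x,R_P(y),\vt_P)\,\{e_{a'}\I(y'\ge y)-R_P(y)\},
\]
so that $\int h(x,x')P(dx')=0$. We expand (\ref{eq:loss}) to first order in $r$, with remainder $O(\|\nu_m\|_*^2/N)=\tO(1)$. This gives
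\begin{align*}
\nabla\ell(\vt_P)&=\int\nabla_\vt\phi(x,R_P(y),\vt_P)\,\mu(dx)+\frac1N\iint h\,d\mu\,d\mu+\tO(1)\\
&=\mathrm{const}+\sum_{i=1}^m\nabla_\vt\kappa_P(x_i,\vt_P)+\frac1N\iint h\,d\nu_m\,d\nu_m+\tO(1).
\end{align*}
The last double integral is the sum of a constant, $m$ bounded diagonal terms, and the martingale
\[
\sum_{i=1}^m\iint\{h(x,x')+h(x',x)\}\,\nu_{i-1}(dx')\,(\delta_{x_i}-F)(dx).
\]
The kernel $h$ has bounded variation in each argument, uniformly in the other. By (\ref{eq:bv}), increment $i$ is $O(\|\nu_{i-1}\|_*)$. Stop the martingale when $\|\nu_i\|_*$ first exceeds $C\sqrt nL$. Azuma's inequality then shows that it is $O(nL^2)$ with high probability. Hence, with high probability,
\[
\zeta=\mathrm{const}\pm\frac{1}{\sigma\sqrt N}\sum_{i=1}^m\psi_P(x_i)+\tO(n^{-1/2}).
\]
The summands are i.i.d.\ and bounded. Their variance is bounded below by (C4), since $F$ has a bounded density. The function $\Phi^{-1}$ is Lipschitz on $[c/4,1-c/4]$. For $\epsilon\le c/2$, the Berry--Esseen theorem and (\ref{eq:zeta}) therefore yield
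\begin{equation}\label{eq:coarse}
\Pr\{|\tau(D)-\gamma|\le\epsilon\}\le C\epsilon+\tO(n^{-1/2}).
\end{equation}
This bound is trivial for larger $\epsilon$. It also implies the second bound when $\epsilon\ge n^{-1/2}$.

\paragraph{Step 3: moving one record.} Take $a$ and $I$ from (C4). With high probability, the newest block has a record in $\{a\}\times I$. Condition on the index of the first such record and on all other records. Its time $Y$ then has a density on $I$ that is bounded by a constant.

Let $\ell_y$ and $\tau_y$ be the loss and posterior probability when this time equals $y$. Fix $y_0\in I$, and let $\zeta_0$ be the value of $\zeta$ at $y_0$. Moving one record changes $\|\mu-NP\|_*$ by at most one. We may thus restrict attention to conditioning values for which this norm is at most $C\sqrt nL$ for all $y\in I$. These values occur with high probability.

The term of the moved record is $\phi((a,y),R_P(y),\vt)+\tO(n^{-1/2})$. Moving it from $y_0$ to $y>y_0$ also adds $e_a/N$ to the argument of every other record with time in $(y_0,y]$. By Taylor's theorem and (\ref{eq:bv}), those terms change in total by
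\[
\int_{y_0<y'\le y}\frac{\partial\phi}{\partial r_a}(x',R_P(y'),\vt)\,P(dx')+\tO(n^{-1/2}).
\]
The case $y<y_0$ is symmetric. So, uniformly for $y\in I$ and $\vt\in\Theta^+$,
\[
\ell_y(\vt)-\ell_{y_0}(\vt)=\kappa_P((a,y),\vt)-\kappa_P((a,y_0),\vt)+\tO(n^{-1/2}).
\]
Let $v_y$ be the gradient at $\vt_P$ of the difference of the two $\kappa_P$ terms. By Cauchy's estimates, $\ell_y-\ell_{y_0}$ equals $N^{-1/2}v_y^\top u+\tO(n^{-1})$ on $W$, up to a term free of $u$. Reweighting the posterior gives
\[
\tau_y=\tau_{y_0}-N^{-1/2}\,\mathrm{Cov}\big(\I_{H_1},v_y^\top u\big)+\tO(n^{-1}),
\]
where the covariance is under the posterior for $y_0$ restricted to $W$. Since $u=\tO(1)$ on $W$, Step 1 lets us replace it by the normal covariance with error $\tO(n^{-1/2})$. The normal covariance is $\mp\Phi'(\zeta_0)(G_P^{-1}v_y)_1/\sigma$. Therefore
\begin{equation}\label{eq:fine}
\tau_y=\tau_{y_0}\pm\frac{\Phi'(\zeta_0)}{\sigma\sqrt N}\{\psi_P(a,y)-\psi_P(a,y_0)\}+\tO(n^{-1}).
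\end{equation}

\paragraph{Step 4: the second bound.} Let $\epsilon<n^{-1/2}$. By (\ref{eq:fine}), the event $|\tau_Y-\gamma|\le\epsilon$ requires $|\tau_{y_0}-\gamma|\le Cn^{-1/2}$. The latter event is determined by the conditioning values. It implies $|\tau_Y-\gamma|\le C'n^{-1/2}$, so its probability is $\tO(n^{-1/2})$ by (\ref{eq:coarse}).

On that event, (\ref{eq:zeta}) shows that $\Phi'(\zeta_0)$ is bounded below. By (\ref{eq:fine}) and (C4), the set $\{y\in I:|\tau_y-\gamma|\le\epsilon\}$ has diameter $\tO(\sqrt n(\epsilon+n^{-1}))$. Its conditional probability has the same order because $Y$ has a bounded density. The product of the two probabilities is $\tO(\epsilon+n^{-1})$. \qed

\section{Proof of Lemma \ref{lem4}}\label{app:4}

We use the linear Bernoulli factory of \citet{huber}. Given known $B>1$ and $\varepsilon\in(0,1)$, and flips of a coin whose unknown success probability $\rho$ satisfies $B\rho\le1-\varepsilon$, it produces an exact $\mathrm{Bernoulli}(B\rho)$ variable from $O(B/\varepsilon)$ flips on average.

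Let $\omega=s/(b\sqrt N)$ and
\[
g_i=\exp\{\omega(S_i-S_{i-1})-3s^2/N\}.
\]
Since $\omega b\le1$, we have $e^{-4}\le g_i\le e$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\bar g_i:=\E(g_i\mid X_1,\dots,X_{i-1})\le\Big(1+\frac sN+\frac{s^2}N\Big)e^{-3s^2/N}\le e^{-1/N}\le1-\frac1{2N}.
\]

Suppose the first $i-1$ components have been chosen. Drawing a fresh $X_i$ and comparing a uniform variable with $g_i/e$ gives a coin with success probability $\bar g_i/e$. The factory turns $O(N)$ such flips, on average, into a $\mathrm{Bernoulli}(\bar g_i)$ variable. If this variable is zero, we return nothing. Otherwise, we choose $X_i$ from its distribution reweighted by $g_i/\bar g_i$. Rejection sampling does this with at most $e^5$ proposals on average.

The vectors that survive all $N$ steps have sub-probability density
\[
\prod_{i=1}^Ng_i=\exp(\omega S_N-3s^2)
\]
with respect to the distribution of $X$. On $\mathcal{E}$, this density is at least $e^{s^2}\ge\Xi$. We discard vectors outside $\mathcal{E}$ and retain the others with probability $\Xi/\prod_ig_i$. The retained vectors have density $\Xi\,\I_{\mathcal{E}}$, as required. Taking $\Xi=e^{s^2}$ gives the bound on $\Pr(\mathcal{E})$. \qed

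\section{Proof of Theorem \ref{thm1}}\label{app:5}

Ordinary simulation uses $\tO(Mn)$ elementary operations and $O(M)$ full-data operations. It satisfies the theorem when $n<n_0$ or $M>n$. We now assume that $n$ is large and $M\le n$.

Before the audit or a fallback, every choice made by the algorithm and the design depends on the blocks only through their revealed counts. By induction over the operations, the following property holds at each such moment. Given the history, the hidden records are independent and follow the distributions of their blocks conditioned on their current cells.

\subsection{The audit}

Fix a history with typical counts at level $j$. At most $T(2M+1)$ data sets have been requested. To each we attach two families of processes, obtained by revealing its records in turn.

\begin{enumerate}[label=(\roman*)]
\item For each $\vt$ in an $n^{-3}$-net of $\Theta^+$, take the real and imaginary parts of $\ell_{\eta^{(i)}}(\vt)-\ell_{\eta^{(0)}}(\vt)$, with both signs. Use the deterministically computed values from Lemma \ref{lem2}. Since $w_j\ge1/n$, the numerical errors are negligible, and Lemma \ref{lem4} applies with $b=Cw_j$.
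\item For each type $a$ and each $y\in\{0,1/n,\dots,1\}$, take the change in component $a$ of $\sum_kR_{\eta^{(i)}_k}(y)$, with both signs. These are martingales, and Lemma \ref{lem4} applies with $b=1$.
\end{enumerate}

Let $\mathcal{E}_1,\dots,\mathcal{E}_U$ be the corresponding events from Lemma \ref{lem4}, and let $\mathcal{E}$ be their union. We have $U\le n^{k_0}$, where $k_0$ depends only on $p$.

The audit chooses an index $h\le U$ uniformly and runs the procedure of Lemma \ref{lem4} for $\mathcal{E}_h$, with $\Xi=Un^{k_1}$. If it obtains records, it completes any remaining blocks from their conditional distributions. It returns all these records only if $h$ is the smallest index whose event occurs. This last step is the device of \citet{karp} for sampling from a union.

The expected running time of the audit is polynomial in $n$, with a degree that depends only on $p$ and not on $s$ or $\Xi$. Choose $k_1\ge1$ so that this time is at most $n^{k_1}$, and then set
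\[
s^2=(k_0+k_1+3)L.
\]
Thus $\Xi\le e^{s^2}$, and $1\le s\le\sqrt N$ for large $n$. Given the history, Line 10 returns hidden records in a set $A$ with probability
\begin{equation}\label{eq:audit}
n^{-k_1}\sum_{h=1}^U\frac{\Xi}{U}\Pr\Big(A\cap\mathcal{E}_h\setminus\bigcup_{h'<h}\mathcal{E}_{h'}\Big)=\Pr(A\cap\mathcal{E}).
\end{equation}

Suppose $\mathcal{E}$ does not occur. Family (ii) and (\ref{eq:typ}) show that the numbers at risk are within $C\sqrt nL$ of $NR_P$ on the grid. Monotonicity and the bound on densities extend this to all $y$, so every complete data set is regular. The losses are $O(n)$-Lipschitz on $\Theta^+$, so family (i) gives
\[
\|\ell_{\eta^\infty}-\ell_{\eta^j}\|\le C\sqrt{nL}\,w_j.
\]
By Lemma \ref{lem1}(b) and (c), we can choose $C_1$ such that, outside $\mathcal{E}$,
\begin{equation}\label{eq:sound}
|f(\eta^\infty)-\hat f_j|\le\epsilon_j\qquad\text{for every listed comparison.}
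\end{equation}

\subsection{Exactness}

Define a \emph{reference trial} in which each block is generated completely when it is specified, and every comparison is answered correctly. Posterior draws use the rejection sampler if the data set is regular and a full-data operation otherwise. By Lemma \ref{lem1}(a), its answers have the distribution of the actual trial. This remains true if, at a stopping time, we finish the current comparison and switch to ordinary simulation with fresh random numbers.

Next consider an \emph{eager version} of Algorithm \ref{alg1}. It also generates each block completely when specified, but it acts only on the counts. In place of Line 10, it inspects the records and falls back if $\mathcal{E}$ occurs. Any fallback uses the records already generated. By the conditional independence noted above and (\ref{eq:audit}), the eager version has the same output distribution as Algorithm \ref{alg1}.

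In the eager version, let $t^*$ be the first moment at which a comparison is answered wrongly, a draw is requested from an irregular data set, or the run is interrupted or ends. This is a stopping time for the history that includes the complete blocks. Up to $t^*$, the run is a reference trial. If a fallback occurs, the replay returns to $t^*$ and continues from there with fresh random numbers.

If no fallback occurs, then $\mathcal{E}$ fails at the final level. Every listed comparison has $|\hat f_j-v|>\epsilon_j$, and its answer agrees with the sign of $\hat f_j-v$. By (\ref{eq:sound}), every answer is correct. All data sets are also regular, so $t^*$ is the end of the run. In both cases, the output is that of a reference trial continued independently after $t^*$. This proves (a).

\subsection{Running time}

The eager version has the same distribution of levels and fallbacks as Algorithm \ref{alg1}, so we analyze it. Let $j^*$ be the final level. The cap on proposals ensures that there are $\tO(M)$ comparisons, and there are $O(M)$ blocks. By Lemma \ref{lem1}(c), Lines 1 to 9 have expected cost $\tO(M\,\E2^{j^*})$.

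By the Dvoretzky--Kiefer--Wolfowitz and Bernstein inequalities, the following holds with high probability: every block is within $\sqrt nL$ of its expectation in $\|\cdot\|_*$ and has typical counts at every level up to $J$. Whenever a data set is first examined at a level with typical counts, each attached event has conditional probability at most $e^{-s^2}$. There are at most $Jn^{k_0}$ such events in a run. Outside an event of probability $O(n^{-2})$, the bound (\ref{eq:sound}) therefore holds at every examined level, and the run follows the reference trial.

In the reference trial, a draw from a regular data set exceeds the cap with probability at most $e^{-L^2}$. The size limits fail with probability $O(1/n)$. Hence, apart from an event of probability $O(1/n)$, the algorithm can leave level $j$, or fall back at level $j=J$, only if some comparison in the reference trial satisfies
\begin{equation}\label{eq:near}
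|f(\eta^\infty)-v|\le2\epsilon_j.
\end{equation}
No other fallback occurs outside that event. We bound the probability of (\ref{eq:near}) for each kind of comparison, restricting attention to data sets within the size limits.

\emph{Acceptance steps.} Here $v$ is uniform and independent of the past and of the proposal. Each such comparison satisfies (\ref{eq:near}) with conditional probability at most $4\epsilon_j$.

\emph{Step (D2), and step (D4) with an imputed block.} The newest block is generated independently once the other blocks, the explicit records, the threshold, and its own size and distribution are given. Conditioning on these quantities, Lemma \ref{lem3} gives the bound $\tO(\epsilon_j+n^{-1})$.

\emph{Step (D4) without an imputed block.} Now the explicit records depend on block $t$ through one posterior draw. Condition on the earlier blocks, the choices in (D1), and the random numbers used for this imputation. Write $D(\vt)$ for the resulting data set when the draw equals $\vt$. The density $q$ for $D_t$ depends only on its pooled distribution, and not on the records in block $t$. By Lemma \ref{lem1}(a), the probability that $D_t$ is regular and (\ref{eq:near}) holds is at most
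\[
\Gamma\int q(\vt)\Pr\{|\tau(D(\vt))-\gamma|\le2\epsilon_j\}\,d\vt.
\]
The integral is over those $\vt$ for which $D(\vt)$ meets the size limits. Lemma \ref{lem3} applies for each fixed $\vt$, so this bound is again $\tO(\epsilon_j+n^{-1})$.

For $j\le J$, we have $\epsilon_j+n^{-1}=\tO(2^{-j})$. A union bound over the comparisons now yields
\[
\Pr(j^*>j)=\tO(M2^{-j}),\qquad\Pr(\text{fallback})=\tO(M/n).
\]
Consequently,
\[
\E2^{j^*}\le2^{j_1}+\sum_{j=j_1}^{J-1}2^{j}\Pr(j^*>j)=\tO(M),
\]
and Lines 1 to 9 have expected cost $\tO(M^2)$. The audit adds at most one operation on average. A fallback takes $\tO(Mn)$ expected elementary operations, including the sorting needed to check regularity, and $\tO(M)$ full-data operations. Multiplying by the probability of a fallback proves (b).

If (D3) and (D4) are omitted, there are at most $TM$ comparisons, all from (D2). The first bound in Lemma \ref{lem3} gives
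\[
\Pr(j^*>j)\le CM\sqrt L\,2^{-j}+\tO(Mn^{-1/2})\qquad(j\ge j_1).
\]
Take $j=\lfloor\log_2b\rfloor$ and add the probability of a fallback. This proves (c) for $b\ge2^{j_1}$. For smaller $b$, the claim is trivial after enlarging $C$. \qed

\section{Proof of Proposition \ref{prop1}}\label{app:6}

The types are the pairs $(z,\Delta)$ of arm and event indicator. Represent a follow-up time by $t(y)$ with $y\in[0,1/2)$. Here $t$ is increasing and piecewise linear, and the breakpoints of the hazards are images of dyadic points. A patient censored at $t_{\max}$ receives a dummy value $y$ that is uniform on $[1/2,1)$, where we put $t(y)=t_{\max}$. For the partial likelihood, we set $\phi=0$ on this interval. These conventions leave both posteriors unchanged.

\paragraph{Conditions (C1), (C2) and (C5).} On each closed piece, the density of a type is either zero or positive and analytic. The bounds are uniform because $\Theta$ is compact. Thus (C1) holds for large $j_0$. With Weibull hazards, let $t(y)$ be proportional to $y^m$ on the first piece, where $m$ is a common denominator of the shapes. Each density there is a nonnegative integer power of $y$ times a positive analytic function. Within complex distance $h$ of a bin $[y_0,y_0+h)$ we have $|y|\le y_0+2h$, while $y\ge y_0+h/2$ on half of the bin. Hence (C1) still holds.

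Let $R_z(y)$ be the pooled proportion at risk in arm $z$, let $f_z$ be its event density, and let $d_z=\int f_z$. Real patients make up a fixed fraction of every data set. So $d_z$ is bounded below, as is $R_z(y)$ for $y\le1/2$. These lower bounds do not depend on $\Theta$ or on the imputation model. The logarithm in (\ref{eq:cox}) therefore satisfies (C2). For the exponential loss below, (C2) is immediate.

The number of patients who enrolled within $t_{\max}$ of an analysis is stochastically at most one plus a Poisson variable with fixed mean. These patients can be identified by generating enrollment gaps backward from the analysis. With high probability there are at most $L^2$ of them over all analyses, which gives (C5).

\paragraph{The partial likelihood.} With $B=R_0+e^\theta R_1$, we have
\[
\lambda_P'(\theta)=\int_0^{1/2}\frac{e^\theta R_1f_0-R_0f_1}{B}\,dy,\qquad
\lambda_P''(\theta)=\int_0^{1/2}\frac{e^\theta R_0R_1(f_0+f_1)}{B^2}\,dy.
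\]
The lower bounds on $R_z$ and $d_z$ confine the root of $\lambda_P'$ to an interval that does not depend on $\Theta$. They also bound $\lambda_P''$ below on $\Theta$, which proves (C3). For an event in arm 1,
\[
\partial_\theta\kappa_P=\frac{e^\theta R_1(y)}{B(y)}-1+\int_0^y\frac{e^\theta R_0(f_0+f_1)}{B^2}\,dy',
\qquad
\partial_y\partial_\theta\kappa_P=\frac{e^\theta(R_0+R_1)f_0}{B^2}.
\]
The last expression is bounded below on a fixed closed subinterval of $(0,1/2)$. Every block gives events in arm 1 in this interval a probability that is bounded below. This proves (C4).

\paragraph{The exponential loss.} Here $\vt=(\theta,\chi)$ and $\phi=t(y)e^{\chi+\theta z}-\Delta(\chi+\theta z)$. Let $u_z$ be the integral of $t(y)$ over arm $z$ under $P$. Then
\[
\lambda_P(\vt)=\sum_{z=0}^1\big\{u_ze^{\chi+\theta z}-d_z(\chi+\theta z)\big\}.
\]
Both $u_z$ and $d_z$ are bounded above and below independently of $\Theta$. The minimizer solves $e^{\chi+\theta z}=d_z/u_z$, and the Hessian is uniformly positive definite on $\Theta$. This proves (C3). For an event in arm 1, inverting the Hessian gives $\psi_P=t(y)/u_1-1/d_1$. Its derivative is bounded below on a fixed closed interval inside one piece, which proves (C4). \qed

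\end{document}
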